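# Estimation of the Mode Function without Interlacing: the Exact Growth of the Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how fast a sequence of balls may increase to $\mathbb R^d$ while the conditional mode function remains uniformly estimable on it, when $\tilde\rho$-mixing of the stationary covariates is weakened to a bound $\rho(k)\le r<1$ on the maximal correlation between past and future. The responses are assumed conditionally independent, with a uniformly continuous conditional density and a well separated mode. Let $-\alpha<0<\beta$ be the roots of $\Gamma(1+t/2)^2=r\,\Gamma(1+t)$. If the design density $g$ is positive and varies by a bounded factor over unit distances, an estimate that is weakly uniformly consistent on the balls $C_n$ for all such processes exists if and only if $V_n=n^{-\beta}\int_{C_n}g^{-\beta/\alpha}\to0$. For strong consistency the criterion is $\sum V_n/n<\infty$. The proof finds the exact order, $\min\{1,(np^{1/\alpha})^{-\beta}\}$, of the largest probability that $n$ stationary observations with $\rho(1)\le r$ all miss a set of mass $p\le1/2$.

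**Keywords:** Conditional mode; maximal correlation; $\tilde\rho$-mixing; sequence of compact sets; hitting time; lower bound.

## 1. Introduction

Consider a stationary sequence $(X_i,Y_i)$ in $\mathbb R^d\times\mathbb R$, observed for $1\le i\le n$. Write $g$ for the density of $X_1$ and $f(y|x)$ for the conditional density of $Y_1$. A natural predictor of the response at $x$ is the conditional mode $\Theta(x)=\arg\max_y f(y|x)$.

Collomb, Härdle & Hassani [7] proved uniform strong consistency of its kernel estimate on a fixed compact set, and Chen *et al.* [5] gave uniform rates for independent data. Hansen [10] treated kernel estimates on expanding sets under polynomially decaying strong mixing. Arfi [3] studied the mode function on balls $C_n=\{x:\|x\|\le c_n\}$ with $c_n=n^c$ and $g\ge n^{-a}$ on $C_n$, for $\tilde\rho$-mixing covariates. This last condition requires no decay of the dependence, but it applies to arbitrarily interlaced groups of observations.

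Our purpose is to find exactly how much survives when the interlacing is removed and only the past is compared with the future.

The answer depends on the probability $u_n$ that the sample misses a given set. Hitting times, unions of events and nearest neighbour distances have been studied under other mixing conditions; see Abadi [1], Panraksa [13] and Gao, Hou & Lin [9]. The linear theory of a positive angle between past and future goes back to Helson & Szegő [12]. Under $\rho(1)\le r$ alone, the elementary inequality $u_{2n}\le ru_n+(1-r)u_n^2$ gives a polynomial bound, but its exponents are not the right ones. We are not aware of an earlier sharp bound.

The kernel estimate considered in [3] is a maximizer $\Theta_n(x)$ over $y$ of

$$f_n(y|x)=\sum_{i=1}^n \frac{W_i(x)}{h_n}K_2\Big(\frac{y-Y_i}{h_n}\Big),\qquad W_i(x)=\frac{K_1((x-X_i)/h_n)}{\sum_{l=1}^nK_1((x-X_l)/h_n)},$$

where $K_1,K_2$ are kernels on $\mathbb R^d$ and $\mathbb R$, and $h_n\to0$.

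For conditionally independent responses, and under the regularity assumptions listed below, we show that uniform consistency can be guaranteed under $\rho(k)\le r$ exactly when

$$\frac a\alpha+\frac{cd}\beta<1 .$$

Inside this region $\Theta_n$ converges for a suitable bandwidth. Outside it, one covariate process defeats every estimate. Under $\tilde\rho$-mixing every $a<1$ is admissible, so dropping the interlacing costs a power of $n$, however small $r>0$ is.

## 2. Assumptions and main results

Stationary sequences are indexed by $\mathbb Z$. For $\sigma$-algebras $\mathcal A,\mathcal B$, let $\rho(\mathcal A,\mathcal B)$ be the supremum of $|\mathrm{corr}(U,U')|$ over $U\in L_2(\mathcal A)$, $U'\in L_2(\mathcal B)$. With $\mathcal F_S=\sigma(X_i,i\in S)$, put

$$\rho(k)=\rho\big(\mathcal F_{(-\infty,0]},\mathcal F_{[k,\infty)}\big),\qquad \tilde\rho(k)=\sup_{\mathrm{dist}(S,T)\ge k}\rho(\mathcal F_S,\mathcal F_T).$$

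Thus $\rho(k)\le\tilde\rho(k)$. The sequence is $\tilde\rho$-mixing if $\tilde\rho(k)<1$ for some $k$.

For $x,y,x+y>-1$ and $t>-1$, set

$$G(x,y)=\frac{\Gamma(1+x)\Gamma(1+y)}{\Gamma(1+x+y)},\qquad R(t)=G(t/2,t/2).$$

Since $\Gamma'/\Gamma$ is increasing, $R$ increases from $0$ to $1$ on $(-1,0]$ and decreases from $1$ to $0$ on $[0,\infty)$.

**Definition 2.1.** For $0<r<1$, the exponents $\alpha\in(0,1)$ and $\beta\in(0,\infty)$ are defined by $R(-\alpha)=R(\beta)=r$.

The number $r$ is fixed from now on. The assumptions are as follows.

**A1** $(X_i)$ is strictly stationary with marginal density $g$, and $\rho(k)\le r$ for some $k\ge1$.

**A2** Given the whole sequence $(X_i)$, the $Y_i$ are independent with densities $f(\cdot|X_i)$.

**A3** $f(y|x)$ is bounded and uniformly continuous on $\mathbb R^d\times\mathbb R$.

**A4** For each $\epsilon>0$ there is $\delta>0$ such that, for all $x$ and $y$, $|y-\Theta(x)|\ge\epsilon$ implies $f(y|x)\le f(\Theta(x)|x)-\delta$.

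**A5** $g>0$, and there is $\Lambda<\infty$ such that $g(x)\le\Lambda g(x')$ whenever $\|x-x'\|\le1$.

**A6** $c_n=n^c$ and $g\ge n^{-a}$ on $C_n$ for all large $n$, where $a,c>0$. (Integrability of $g$ forces $a>cd$.)

**A7** $K_1,K_2$ are bounded Hölder continuous probability densities. The support of $K_2$ is compact, $K_1>0$, and $K_1(u)=O(\|u\|^{-m})$ at infinity for every $m$.

**Theorem 2.1.** *There are positive constants $\gamma_1,\gamma_2$, depending only on $r$, with the following properties.*

*(i) If $(\xi_i)$ is a stationary $\{0,1\}$-valued sequence with $\rho(1)\le r$ and $P(\xi_1=1)=p>0$, then*
$$P(\xi_1=\dots=\xi_n=0)\le\gamma_1\,(np^{1/\alpha})^{-\beta},\qquad n\ge1 .$$

*(ii) For each $0<p\le1/2$ there is a stationary renewal sequence $(\xi_i)$ with $\rho(1)\le r$, $P(\xi_1=1)=p$ and*
$$P(\xi_1=\dots=\xi_n=0)\ge\gamma_2\min\{1,(np^{1/\alpha})^{-\beta}\},\qquad n\ge1 .$$

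An *estimate* is any family $\hat\Theta_n(x)$ of measurable functions of the first $n$ pairs. It may depend on $r$, $g$ and $(c_n)$.

**Theorem 2.2.** *Fix a density $g$ satisfying A5 and a nondecreasing sequence $1\le c_n\to\infty$. Put*
$$V_n=n^{-\beta}\int_{C_n}g(x)^{-\beta/\alpha}\,dx .$$

*(i) There is an estimate with $\sup_{C_n}|\hat\Theta_n-\Theta|\to0$ in probability for every process satisfying A1–A4 if and only if $V_n\to0$.*

*(ii) There is an estimate with $\sup_{C_n}|\hat\Theta_n-\Theta|\to0$ almost surely for every process satisfying A1–A4 if and only if $\sum_n V_n/n<\infty$.*

*Both conditions are already necessary in the submodel $Y_i=\Theta(X_i)+Z_i$, where $(X_i)$ is one known process with $\rho(1)\le r$, the $Z_i$ are i.i.d. $N(0,1)$ and independent of $(X_i)$, and $\Theta$ has bounded derivatives of all orders.*

**Theorem 2.3.** *(i) Suppose that A1–A4, A6 and A7 hold, and that $h_n=n^{-\tau}$ with $\tau>0$ and*
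$$\frac{a+(d+1)\tau}{\alpha}+\frac{d(c+\tau)}{\beta}<1. \tag{2.1}$$
*Then $\sup_{x\in C_n}|\Theta_n(x)-\Theta(x)|\to0$ almost surely. Such a $\tau$ exists whenever $a/\alpha+cd/\beta<1$.*

*(ii) If $a>cd>0$ and $a/\alpha+cd/\beta\ge1$, there is a density $g$ satisfying A6 for which no estimate is uniformly consistent on $C_n$, even in probability, for all processes satisfying A1–A4.*

**Remark 2.1.** If $(X_i)$ is $\tilde\rho$-mixing, (2.1) may be replaced by $a+(d+1)\tau<1$. This follows routinely from a known moment inequality, as checked at the end of Section 4. The same range is obtained when $\rho(k)\to0$ at any speed, because $\alpha\to1$ and $\beta\to\infty$ as $r\to0$.

**Remark 2.2.** For $r=1/2$ we have $\alpha\approx0.79$ and $\beta=2$, whereas the doubling inequality of Section 1 gives only $\log_2(2-r)\approx0.58$ and $\log_2(1/r)=1$. If $g(x)\asymp(1+\|x\|)^{-b}$, the critical radius in Theorem 2.2 is $n^{1/(b/\alpha+d/\beta)}$. For Cauchy covariates on $\mathbb R$ and $r=1/2$ this is about $n^{0.33}$, while $\tilde\rho$-mixing allows every exponent below $1/2$.

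**Remark 2.3.** Since A1 concerns the covariates only, some condition such as A2 is needed; otherwise all the $Y_i$ could be equal. In our counterexamples the pairs $(X_i,Y_i)$ also satisfy $\rho(1)\le r$, so the negative results apply to jointly mixing observations too. The positive results are proved only under A2. We do not claim that the range of $\tau$ in (2.1) is optimal.

## 3. Preliminary results

We write $\lesssim$ for an inequality up to a positive constant. In Lemmas 3.2 and 3.3 and in the proof of Theorem 2.1, these constants depend only on $r$.

The first lemma is due to Csáki & Fischer [8]; see also [4, Theorem 5.1].

**Lemma 3.1.** *If the $\sigma$-algebras $\mathcal A_j\vee\mathcal B_j$, $j\ge1$, are independent, then $\rho(\bigvee_j\mathcal A_j,\bigvee_j\mathcal B_j)=\sup_j\rho(\mathcal A_j,\mathcal B_j)$.*

In particular, a coordinatewise function of countably many independent stationary sequences with $\rho(1)\le r$ again has $\rho(1)\le r$.

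For a stationary $\{0,1\}$-valued sequence, put $u_n=P(\xi_1=\dots=\xi_n=0)$ and $u_0=1$. Let $L_+$ and $L_-$ be the numbers of zeros before the first $1$ in $\xi_1,\xi_2,\dots$ and in $\xi_0,\xi_{-1},\dots$ respectively. By stationarity,

$$P(L_-\ge i,\ L_+\ge j)=u_{i+j},\qquad i,j\ge0. \tag{3.1}$$

**Lemma 3.2.** *Suppose that $\rho(1)\le r$, that $P(\xi_1=1)\ge p>0$, and that $u_n$ decays exponentially. Then $T=L_++1$ satisfies*
$$(ET^{\beta+1})^2\lesssim p^{-\beta/\alpha}\,ET^{\beta+2}.$$

**Proof.** For $x>-1$ and integers $i\ge0$, set
$$\phi_x(i)=\frac{\Gamma(i+1+x)}{\Gamma(i+1)},\qquad M(x)=E\phi_x(L_+).$$
We have $\phi_x(i)\sim(i+1)^x$ as $i\to\infty$. Log-convexity of $\Gamma$ gives $\phi_x^2\le\phi_{2x}$ for $x>-1/2$.

The generating function of $\phi_x$ is $\Gamma(1+x)(1-z)^{-1-x}$. Hence the convolutions satisfy $\phi_x*\phi_y=G(x,y)\,\phi_0*\phi_{x+y}$ whenever $x,y,x+y>-1$. By (3.1), $P(L_-=i,L_+=j)$ depends only on $i+j$. Since $\phi_0=1$, it follows that
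$$E[\phi_x(L_-)\phi_y(L_+)]=G(x,y)M(x+y).$$

Consider the bilinear form
$$\mathcal E(\phi,\psi)=r\,\mathrm{cov}(\phi(L_+),\psi(L_+))-\mathrm{cov}(\phi(L_-),\psi(L_+)).$$
It is symmetric by (3.1), and nonnegative definite because $\rho(1)\le r$. The preceding identity gives
$$\mathcal E(\phi_x,\phi_y)=rE[(\phi_x\phi_y)(L_+)]-G(x,y)M(x+y)+(1-r)M(x)M(y). \tag{3.2}$$

*Between the roots.* Let $-\alpha<t<\beta$ and take $x=y=t/2$ in (3.2). We obtain
$$M(t)\le A(t)M(t/2)^2,\qquad A(t)=\frac{1-r}{R(t)-r}.$$
We iterate this, as Aida & Stroock [2] do for Poincaré inequalities. Since $R(0)=1$ and $R'(0)=0$, we have $A(t)=1+O(t^2)$ near $0$. Therefore $\Pi(t)=\prod_{j\ge0}A(2^{-j}t)^{2^j}$ is finite, and it depends only on $t$ and $r$.

As $L_+$ has an exponential tail, $M$ is differentiable at $0$, and $M(0)=1$. With $\theta=\exp M'(0)$ we have $M(2^{-j}t)^{2^j}\to\theta^t$. Hence
$$M(t)\le\Pi(t)\,\theta^t,\qquad-\alpha<t<\beta. \tag{3.3}$$

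*The negative root.* Take $x=y=-\alpha/2$, so that $G(x,x)=r$. Then (3.2) yields
$$rE[(\phi_{2x}-\phi_x^2)(L_+)]\le(1-r)M(x)^2.$$
The integrand is nonnegative. On the event $\{L_+=0\}$, whose probability is at least $p$, it equals $(1-r)\Gamma(1-\alpha)$. By (3.3), $p\lesssim M(-\alpha/2)^2\lesssim\theta^{-\alpha}$, that is,
$$\theta\lesssim p^{-1/\alpha}. \tag{3.4}$$

*The positive root.* Now let $x=\beta/2$. Again $G(x,x)=r$, so (3.2)–(3.4) give
$$\mathcal E(\phi_x,\phi_x)\le M(x)^2\lesssim p^{-\beta/\alpha}.$$
Also $\mathcal E(\phi_{x+1},\phi_{x+1})\le2E\phi_{x+1}(L_+)^2\lesssim ET^{\beta+2}$. Since $G(x,x+1)=r(1+x)/(1+2x)$,
$$\mathcal E(\phi_x,\phi_{x+1})\ge rE\Big[\Big(\phi_x\phi_{x+1}-\frac{1+x}{1+2x}\,\phi_{2x+1}\Big)(L_+)\Big].$$
The function in parentheses depends only on $r$ and is asymptotic to $\frac{x}{1+2x}(i+1)^{\beta+1}$. Consequently, by the Cauchy–Schwarz inequality for $\mathcal E$,
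$$ET^{\beta+1}\lesssim1+|\mathcal E(\phi_x,\phi_{x+1})|\lesssim1+\big(p^{-\beta/\alpha}ET^{\beta+2}\big)^{1/2}.$$
The last term is at least $1$, and the lemma follows. ∎

The next lemma supplies the extremal law of $(L_-,L_+)$. Its proof uses the Schur test, as in the classical treatment of Hilbert's inequality [11, Chapter IX].

**Lemma 3.3.** *There is a positive function $q$ on $(0,\infty)$ such that $q(s+t)$, $s,t>0$, is the density of a pair $(U,U')$ with $\rho(\sigma(U),\sigma(U'))\le r$, and $S(t)=P(U>t)$ satisfies*
$$S(t)\gtrsim\min(1,t^{-\beta}),\qquad1-S(t)\gtrsim\min(1,t^{\alpha}). \tag{3.5}$$

**Proof.** Let $\kappa(t)=t^{\alpha-2}$ for $t\le1$ and $\kappa(t)=t^{-\beta-2}$ for $t\ge1$. Put $\bar\kappa(s)=\int_s^\infty\kappa$ and $z=\int_0^\infty t\kappa(t)\,dt=1/\alpha+1/\beta$. For $0<\epsilon\le1/(2z)$, to be chosen later, set
$$q(t)=(1-\epsilon z)e^{-t}+\epsilon\kappa(t).$$
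Then $q(s+t)$ is a probability density with marginal $\pi(s)=(1-\epsilon z)e^{-s}+\epsilon\bar\kappa(s)$. Since $\bar\kappa(s)\asymp\min(s^{\alpha-1},s^{-\beta-1})$, (3.5) holds once $\epsilon$ is fixed.

Let $\eta=(1-\alpha)/2$ and define
$$w(t)=\begin{cases}t^{-\alpha/2}(2-t^{\eta}),&t\le1,\\ t^{\beta/2}(2-t^{-\eta}),&t\ge1,\end{cases}\qquad I(s)=\int_0^\infty\kappa(s+t)w(t)\,dt .$$
We claim that, for $\epsilon$ small enough,
$$\epsilon I(s)\le r\,\pi(s)w(s)\quad\text{for all }s>0. \tag{3.6}$$

For $\nu\in\{-\alpha,\beta\}$ and $-1<x<\nu+1$, Euler's beta integral reads
$$\int_0^\infty(s+t)^{-\nu-2}t^x\,dt=\frac{s^{x-\nu-1}}{1+\nu}\,G(x,\nu-x).$$
The factor $G(x,\nu-x)$ equals $r$ at $x=\nu/2$. It exceeds $r$ elsewhere, by strict log-convexity of $\Gamma$.

For $s\ge1$, replacing $w(t)$ by $t^{\beta/2}(2-t^{-\eta})$ on $(0,1)$ changes $I(s)$ by $O(s^{-\beta-2})$. Also $\bar\kappa(s)=s^{-\beta-1}/(1+\beta)$. Hence, for some $b_1>0$,
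$$I(s)-r\bar\kappa(s)w(s)=-b_1s^{-1-\beta/2-\eta}+O(s^{-\beta-2}),\qquad s\to\infty.$$

For $s\le1/2$, replacing the integrand of $I(s)$ by $(s+t)^{\alpha-2}t^{-\alpha/2}(2-t^\eta)$ affects only $t>1/2$ and changes $I(s)$ by $O(1)$. Also $\bar\kappa(s)=s^{\alpha-1}/(1-\alpha)+O(1)$. Since $\alpha/2-1+\eta=-1/2$, we get, for some $b_2>0$,
$$I(s)-r\bar\kappa(s)w(s)=-b_2s^{-1/2}+O(s^{-\alpha/2}),\qquad s\to0.$$

In both cases the negative term dominates. So (3.6) holds, whatever $\epsilon$ is, outside a fixed interval $[s_0,s_1]\subset(0,\infty)$. On that interval $I\le I(s_0)<\infty$, $w\ge1$ and $\pi\ge e^{-s_1}/2$. A small $\epsilon$ therefore gives (3.6) everywhere.

Let $\|\cdot\|$ denote the norm of $L_2(\pi)$. From (3.6) and the inequality
$$2|F(s)F(t)|\le F(s)^2\frac{w(t)}{w(s)}+F(t)^2\frac{w(s)}{w(t)},$$
we get $\epsilon\iint\kappa(s+t)|F(s)F(t)|\,ds\,dt\le r\|F\|^2$. With $\ell(F)=\int_0^\infty F(s)e^{-s}ds$, this gives
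$$\big|E[F(U)F(U')]-(1-\epsilon z)\ell(F)^2\big|\le r\|F\|^2. \tag{3.7}$$

In particular $E[F(U)F(U')]\ge-r\|F\|^2$. Now suppose $EF(U)=0$ and apply (3.7) to $F-\ell(F)$, on which $\ell$ vanishes:
$$E[F(U)F(U')]+\ell(F)^2\le r\big(\|F\|^2+\ell(F)^2\big).$$
Thus $|E[F(U)F(U')]|\le r\|F\|^2$ for every centred $F$. The pair is exchangeable, so polarization bounds its maximal correlation by $r$. ∎

Write $N_n(A)=\#\{1\le i\le n:X_i\in A\}$, and let $B(x,h)$ be the closed ball of centre $x$ and radius $h$.

**Lemma 3.4.** *Assume A2–A4 and A7, with $c_n=n^c$ and $h_n=n^{-\tau}$, where $c,\tau>0$. Suppose that for some $\eta>0$, almost surely for all large $n$,*
$$\inf_{x\in C_n}N_n(B(x,h_n))\ge n^{\tau+\eta}. \tag{3.8}$$
*Then $\sup_{C_n}|\Theta_n-\Theta|\to0$ almost surely.*

**Proof.** We condition on a covariate sequence satisfying (3.8). For $x\in C_n$ the denominator of $W_i(x)$ is $\gtrsim n^{\tau+\eta}$. By A7, the total weight of the $X_i$ outside $B(x,h_n^{1/2})$ tends to $0$ uniformly. By A3, the conditional mean of $f_n(y|x)$ therefore tends to $f(y|x)$ uniformly on $C_n\times\mathbb R$.

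The summands of $f_n(y|x)$ are independent, nonnegative and $O(n^{-\eta})$. Their means have a bounded sum, so their variances sum to $O(n^{-\eta})$. Fix $\epsilon>0$. By Bernstein's inequality there is $b>0$ such that, for large $n$ and every $(x,y)\in C_n\times\mathbb R$,
$$P\big(|f_n(y|x)-f(y|x)|>\epsilon\big)\le2\exp(-bn^\eta).$$
A bound of the same form holds at the random point $y=Y_l+v$, for fixed $l\le n$ and $v$. To see this, delete the $l$th summand, which is $O(n^{-\eta})$, and condition on $Y_l$.

The function $f_n$ is Hölder continuous on $C_n\times\mathbb R$, with a constant bounded by a power of $n$. Choose $n^{-m}$-nets of $C_n$ and of $[-1,1]$, with $m$ so large that $f_n$ varies by $o(1)$ over distances $2n^{-m}$. These nets have polynomial size. By the Borel–Cantelli lemma, almost surely for large $n$, we have $|f_n-f|\le\epsilon$ at all points $(x',Y_l+v)$ and $(x',\Theta(x'))$ with $x',v$ in the nets and $l\le n$.

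Let $x\in C_n$ and let $x'$ be a nearest net point. As $K_2$ has compact support, $\Theta_n(x)$ lies within distance $1$ of some $Y_l$ for large $n$. Hence, uniformly in $x$,
$$\begin{aligned}f(\Theta_n(x)|x)&\ge f_n(\Theta_n(x)|x)-\epsilon-o(1)\ge f_n(\Theta(x')|x)-\epsilon-o(1)\\&\ge f(\Theta(x')|x')-2\epsilon-o(1)\ge f(\Theta(x)|x)-2\epsilon-o(1).\end{aligned}$$
Since $\epsilon$ is arbitrary, A4 completes the proof. ∎

## 4. Proofs of the main results

**Proof of Theorem 2.1.** (i) For $0<\lambda\le1$, let $(\zeta_i)$ be i.i.d. Bernoulli variables, independent of $(\xi_i)$, with $P(\zeta_i=0)=e^{-\lambda}$. By Lemma 3.1, the sequence $\max(\xi_i,\zeta_i)$ satisfies the hypotheses of Lemma 3.2. For this sequence, $P(T\ge j)=u_{j-1}e^{-\lambda(j-1)}$. Put
$$H(\lambda)=\sum_{j\ge1}j^\beta u_{j-1}e^{-\lambda j}.$$
Summation by parts gives $ET^{\beta+1}\asymp H(\lambda)$ and $ET^{\beta+2}\asymp-H'(\lambda)$. Lemma 3.2 becomes
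$$(1/H)'(\lambda)\gtrsim p^{\beta/\alpha},\qquad0<\lambda\le1.$$
As $1/H>0$, integration gives $H(\lambda)\lesssim\lambda^{-1}p^{-\beta/\alpha}$. On the other hand $H(1/n)\gtrsim n^{\beta+1}u_n$, because $(u_j)$ is nonincreasing. This proves (i).

(ii) The function $S$ of Lemma 3.3 is continuous, strictly decreasing and convex, with $S(0)=1$. Choose $\Delta$ so that $1-S(\Delta)=p$. As $\Delta$ is at most the median of $U$, (3.5) gives $\Delta\lesssim p^{1/\alpha}$.

By convexity, the formula
$$P(D>j)=\frac{S(j\Delta)-S((j+1)\Delta)}p,\qquad j\ge0,$$
defines a law on the positive integers, with mean $1/p$. Let $(\xi_i)$ be the stationary renewal sequence with this gap law. Then $P(L_+=j)=pP(D>j)$. Therefore $P(\xi_1=1)=p$ and
$$u_n=S(n\Delta)\gtrsim\min\{1,(np^{1/\alpha})^{-\beta}\}.$$

We have $P(U\ge s,U'\ge t)=S(s+t)$. By (3.1), $(L_-,L_+)$ thus has the law of $(\lfloor U/\Delta\rfloor,\lfloor U'/\Delta\rfloor)$, and its maximal correlation is at most $r$. The past is generated by $L_-$ and the earlier gaps, and the future by $L_+$ and the later gaps. The pair $(L_-,L_+)$ and the two gap sequences are independent. Lemma 3.1 gives $\rho(1)\le r$. ∎

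From here on, constants may also depend on $k$, $d$ and $g$. Let $\mu$ be the law of $X_1$. Under A1, for $\mu(A)>0$ and $0<\lambda\le1$,
$$Ee^{-\lambda N_n(A)}\lesssim n^{-\beta}(\lambda\mu(A))^{-\beta/\alpha}. \tag{4.1}$$
Indeed, take $(\zeta_i)$ as above, independent of $(X_i)$, and put $\xi_i=\zeta_i\mathbf 1_A(X_{1+(i-1)k})$. This sequence has $\rho(1)\le r$ and $P(\xi_1=1)\ge\lambda\mu(A)/2$. The left side of (4.1) is at most $u_{\lceil n/k\rceil}$, so Theorem 2.1(i) applies.

**Proof of Theorem 2.2.** Put $J(t)=\int_{\|x\|\le t}g^{-\beta/\alpha}$. By A5, the values of $g$ at points a bounded distance apart are comparable. In particular $g$ is bounded, so $J(t)\to\infty$. The dilation $x\mapsto(1+\sqrt d/t)x$ moves each point of $B(0,t)$ by at most $\sqrt d$, whence
$$J(t+\sqrt d)\lesssim J(t),\qquad t\ge1. \tag{4.2}$$

*Sufficiency.* We use a local version of Chernoff's estimate [6]. For $0<h\le1$, partition $\mathbb R^d$ into cubes of side $h$. Let $F_{n,Q}$ be the empirical distribution function of the $Y_i$ with $i\le n$ and $X_i\in Q$. Let $\bar F_{n,Q}$ be its conditional mean given the covariates. For $x\in Q$, let $\hat\Theta_n(x)$ maximize
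$$\hat f_n(y|x)=\frac{F_{n,Q}(y+h)-F_{n,Q}(y-h)}{2h},$$
with $\hat\Theta_n(x)=0$ if $N_n(Q)=0$.

Call $Q$ *bad at time $n$* if $N_n(Q)=0$ or $\|F_{n,Q}-\bar F_{n,Q}\|_\infty>2h^2$. By A3, on cubes that are not bad, $\sup_y|\hat f_n(y|x)-f(y|x)|$ is bounded by a deterministic quantity that tends to $0$ with $h$. Moreover,
$$f(\Theta(x)|x)-f(\hat\Theta_n(x)|x)\le2\sup_y|\hat f_n(y|x)-f(y|x)|.$$
By A4, it suffices to exclude bad cubes while letting $h\to0$.

Condition on the covariates. Apply Hoeffding's inequality at the quantiles of $\bar F_{n,Q}$ of orders $h^2,2h^2,\dots$, and use monotonicity between them. A cube holding $N\ge0$ observations is then bad with probability at most $2h^{-2}e^{-2Nh^4}$. Summing over $N\ge N_n(Q)$, the conditional probability that $Q$ is bad at some time $\ge n$ is $\lesssim h^{-6}e^{-h^4N_n(Q)}$.

By A5, $\mu(Q)^{-\beta/\alpha}\lesssim h^{-d-d\beta/\alpha}\int_Qg^{-\beta/\alpha}$. With $b=6+d+(4+d)\beta/\alpha$, (4.1) and (4.2) now give
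$$P(\text{some cube meeting }C_m\text{ is bad at some time}\ge n)\lesssim h^{-b}n^{-\beta}J(c_m). \tag{4.3}$$

If $V_n\to0$, take $m=n$ and $h=\min(1,V_n^{1/(2b)})$. Then (4.3) tends to $0$, which gives convergence in probability.

If $\sum V_n/n<\infty$, then $\sum_jV_{2^j}<\infty$, because $J(c_n)$ is nondecreasing. Choose $h_{(j)}\to0$ so slowly that $\sum_jh_{(j)}^{-b}V_{2^j}<\infty$, and use $h_{(j)}$ for sample sizes in $(2^{j-1},2^j]$. Almost sure convergence follows from (4.3), with $n=2^{j-1}$ and $m=2^j$, and the Borel–Cantelli lemma.

*Necessity.* Partition $\mathbb R^d$ into unit cubes. Let $Q_0$ be a finite union of them with $\mu(Q_0)\ge3/4$. List the others as $Q_1,Q_2,\dots$, with centres $x_j$ and masses $\mu_j$. Put
$$p_j=\mu_j\Big/\Big(1-\sum_{1\le l<j}\mu_l\Big)\le2\mu_j\le1/2.$$

Take independent sequences $\xi^{(j)}$, $j\ge1$, given by Theorem 2.1(ii) with $p=p_j$. Independently of these and of each other, take i.i.d. sequences $X^{(j)}$, $j\ge0$, with laws $\mu(\cdot|Q_j)$. Let $j(i)$ be the least $j\ge1$ with $\xi_i^{(j)}=1$, or $0$ if there is none, and define
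$$X_i=X_i^{(j(i))}.$$
For $j\ge1$ we have $P(j(i)=j)=p_j\prod_{1\le l<j}(1-p_l)=\mu_j$. Thus $(X_i)$ is stationary with density $g$, and $\rho(1)\le r$ by Lemma 3.1.

On the event $E_{j,n}=\{\xi_1^{(j)}=\dots=\xi_n^{(j)}=0\}$ we have $N_n(Q_j)=0$. These events are independent for different $j$. Moreover,
$$P(E_{j,n})\gtrsim\min\{1,n^{-\beta}\mu_j^{-\beta/\alpha}\},\qquad\sum_{j:\,x_j\in C_n}\mu_j^{-\beta/\alpha}\gtrsim J(c_n)\ \text{ for large }n. \tag{4.4}$$
The second bound follows from A5 and (4.2), since the cubes concerned cover $B(0,c_n-\sqrt d)\setminus Q_0$ and $J(t)\to\infty$.

Let $\chi$ be a smooth function supported in $(-1/2,1/2)^d$ with $\chi(0)=1$. For signs $\sigma=(\sigma_j)_{j\ge1}$, set
$$\Theta_\sigma(x)=\sum_j\sigma_j\chi(x-x_j),\qquad Y_i=\Theta_\sigma(X_i)+Z_i.$$
Assumptions A2–A4 hold for every $\sigma$. Draw the signs independently and uniformly, independently of everything else. For an arbitrary estimate, put
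$$e_n=\max_{j:\,x_j\in C_n}|\hat\Theta_n(x_j)-\sigma_j|.$$
On $E_{j,n}$ the first $n$ pairs do not depend on $\sigma_j$. Writing $\mathcal G$ for the $\sigma$-algebra generated by all the $\xi^{(l)}$, we get
$$P\big(|\hat\Theta_n(x_j)-\sigma_j|\ge1\ \big|\ \mathcal G\big)\ge1/2\quad\text{on }E_{j,n}. \tag{4.5}$$

Suppose that $V_n\not\to0$. By (4.4) and independence, there is $\delta>0$ such that $P(\bigcup_{j:\,x_j\in C_n}E_{j,n})\ge\delta$ for infinitely many $n$. For these $n$, (4.5) gives $P(e_n\ge1)\ge\delta/2$. By Fatou's lemma,
$$E\Big[\limsup_nP(e_n\ge1\mid\sigma)\Big]\ge\delta/2.$$
So convergence in probability fails for some fixed $\sigma$.

Suppose that $\sum V_n/n=\infty$. Let $n_j$ be the first $n$ with $x_j\in C_n$; note that $n_j\to\infty$. By (4.4),
$$\sum_jn_j^{-\beta}\mu_j^{-\beta/\alpha}\gtrsim\sum_nn^{-\beta-1}\sum_{j:\,n_j\le n}\mu_j^{-\beta/\alpha}=\infty.$$
By the second Borel–Cantelli lemma, infinitely many of the events $E_{j,n_j}$ occur almost surely. Given $m$, apply (4.5) to the first $j$ such that $n_j\ge m$ and $E_{j,n_j}$ occurs. This index is $\mathcal G$-measurable, so
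$$P(e_n\ge1\text{ for some }n\ge m)\ge1/2.$$
Letting $m\to\infty$, we find that $e_n\ge1$ infinitely often with probability at least $1/2$. The same then holds for some fixed $\sigma$. ∎

**Proof of Theorem 2.3.** (i) By Lemma 3.4, it is enough to verify (3.8). Let $m$ be a large power of $2$. Take an $h_m/4$-net of $B(0,c_m-h_m/4)$ with $O(m^{d(c+\tau)})$ points, and consider the balls $A$ of radius $h_m/4$ around them. Each lies in $C_m$, so $\mu(A)\gtrsim m^{-a-d\tau}$. For $m/2<n\le m$ and $x\in C_n$, the ball $B(x,h_n)$ contains one of them.

Markov's inequality and (4.1), with $\lambda=m^{-\tau-\eta}$, give
$$P\big(N_{m/2}(A)\le m^{\tau+\eta}\text{ for some }A\big)\lesssim m^{\,d(c+\tau)-\beta+(a+(d+1)\tau+\eta)\beta/\alpha}. \tag{4.6}$$
By (2.1) the exponent is negative for small $\eta>0$. The Borel–Cantelli lemma along the powers of $2$ yields (3.8).

(ii) Take $g(x)=\max(\|x\|,t_0)^{-a/c}$, where $t_0$ is chosen so that $g$ integrates to one. This density satisfies A5 and A6, and $V_n\asymp n^{-\beta+cd+a\beta/\alpha}$ does not tend to $0$. Theorem 2.2(i) applies. ∎

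**Proof of Remark 2.1.** For a centred sequence $(Z_i')$ with $\tilde\rho(k)\le r'<1$ and any $s\ge2$, the Rosenthal inequality of [14, Theorem 2.1] gives
$$E\Big|\sum_{i\le n}Z'_i\Big|^s\lesssim\sum_{i\le n}E|Z'_i|^s+\Big(\sum_{i\le n}E|Z'_i|^2\Big)^{s/2},$$
with a constant depending only on $s$, $k$ and $r'$. For $\tilde\rho$-mixing covariates and $n\mu(A)\ge1$, it follows that
$$P\big(N_n(A)\le n\mu(A)/2\big)\lesssim(n\mu(A))^{-s/2}.$$
If $a+(d+1)\tau+\eta<1$, the left side of (4.6) therefore decays faster than any power of $m$, and Lemma 3.4 applies again. ∎
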